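# What market demand reveals about the consumers behind it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study populations with homothetic preferences whose market demand has a discrete-choice foundation, as CES demand with substitutes and its mixtures do. For any number of goods and any price change, we find all possible distributions of individual gains and losses. Measured in logarithms, they are the mean-preserving contractions of one distribution, which is read off market shares. The resulting sharp upper bound on compensation extends to non-homothetic consumers with normal demand. Under CES market demand with elasticity $\sigma>1$, the representative consumer understates the cost of a price increase by a bounded factor if and only if $\sigma>2$, and the best factor is $(\sigma-1)/(\sigma-2)$. We also answer a question of Sandomirskiy and Ushchev: with three or more goods, homothetic substitutes do not form a simplex. Every compact metrizable convex set is a face of this domain. Nevertheless, within the domain, a topologically generic population is identified by its market demand, up to merging consumers.

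## 1 Introduction

Policies are usually evaluated with market data, but their gains and losses fall on individuals. How unequal can these gains and losses be? How far can their total be from the figure computed for a representative consumer?

Sandomirskiy and Ushchev (2024), henceforth SU, give these questions a geometric form. With homothetic preferences, market demand reveals the income-weighted average of logarithmic expenditure functions and nothing else. Bounding welfare thus becomes an optimization over all ways of splitting a point in an infinite-dimensional convex set. The representative consumer gives one end of the range.

SU compute the other end for two goods, with individual preferences restricted to Cobb–Douglas or to substitutes. Their computation works because these domains are simplices: each preference has a unique decomposition into indecomposable ones. They ask whether substitutes remain a simplex with more goods. They also suggest that hidden heterogeneity may explain why measured gains from trade are small.

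We show that the simplex property fails, and that the welfare problem can be solved without it. Suppose a consumer may buy each good at the lower of its two prices in two price lists. She is then at least as well off as if she had to pick one list. If her preference is linear, she gains nothing from the extra freedom, since she buys only one good. Her welfare under the mixed list is a linear functional of her logarithmic expenditure function, so market demand reveals its average. Varying the relative level of the two lists gives a family of inequalities that linear consumers satisfy with equality.

Our results are as follows.

**(i) *The distribution of welfare changes.*** Suppose market demand could have been generated by linear consumers. The actual consumers may have any homothetic preferences. A distribution of logarithmic cost-of-living changes is then compatible with market demand if and only if it is a mean-preserving contraction of an explicit distribution (Theorem 1). The same description holds for every smooth homothetic market demand with substitutes if demand is observed only along a particular path from the old prices to the new ones.

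**(ii) *Non-homothetic consumers.*** The upper bound on total compensation, and on every increasing convex function of the compensation factor, needs only normal demand (Theorem 2). The underlying inequality holds even if no aggregate consumer exists.

**(iii) *The accuracy of the representative consumer.*** If market demand is homothetic with elasticity of substitution at least $\sigma>2$, we bound the representative consumer's understatement of compensation by sharp constants. They depend neither on the number of goods nor on the size of the price change. No such constants exist for $1<\sigma\le2$ (Theorem 3). In a one-sector trade model with trade elasticity 5, heterogeneity among consumers with normal demand raises the gains from trade by at most a quarter.

**(iv) *The geometry of substitutes.*** With three or more goods, every compact metrizable convex set is a face of the domain of homothetic substitutes (Theorem 4). Yet indecomposable preferences are dense in this domain, and a topologically generic population is identified within it, up to merging consumers (Theorem 5).

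For an arbitrary market demand observed at all prices, we obtain bounds but not an exact description.

### 1.1 Related literature

When consumers are known to make discrete choices, choice probabilities determine the distribution of compensating variation (Dagsvik and Karlström, 2005; Bhattacharya, 2015, 2018). Bhattacharya and Martin (2026) extend this to limited consideration. Our price path and the formula for the extremal distribution are logarithmic versions of theirs. Our contribution is to show that this distribution dominates that of every homothetic population with the same market demand, whatever bundles its members buy, and that nothing else is restricted. The welfare problem then becomes a one-dimensional majorization problem of the kind studied by Kleiner, Moldovanu, and Strack (2021).

For divisible goods, Willig (1976) and Hausman and Newey (2016) bound surplus using bounds on income effects. Theorem 2 belongs to this tradition. For the mean and a single price, it is the classical comparison of Hicksian and Marshallian demand, with the good whose price rises as numeraire. Maes and Malhotra (2023) approximate the moments of compensating variation using higher moments of demand. We use only the first moment and allow large price changes.

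The proof of Theorem 4 uses signed combinations of linear preferences. These are the positive and negative bids of product-mix auctions (Baldwin, Goldberg, Klemperer, and Lock, 2024), and their kinks form the honeycombs of Knutson and Tao (1999). The theorem is similar in spirit to the universality of transportation polytopes (De Loera and Onn, 2006) and of the Poulsen simplex (Lindenstrauss, Olsen, and Sternfeld, 1978).

The proof of Theorem 5 uses discrete convex analysis (Murota, 2003) and the chain-of-triangles argument of Shephard (1963). Its local step recovers the indecomposability of connected matroids (Nguyen, 1978). SU prove that indecomposable preferences are dense among all homothetic preferences. Lahr and Niemeyer (2024) obtain a related density result for screening mechanisms.

## 2 Preliminaries

**Notation.** There are $n$ goods. We write $\mathbf e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, and $\wedge,\vee$ for the coordinatewise minimum and maximum. Prices are $p\in\mathbb R^n_{++}$, and $y=\ln p$ is taken coordinatewise.

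**Preferences and populations.** A homothetic preference is described by its unit expenditure function $E$, which is positive, non-decreasing, concave, and homogeneous of degree one. We work with
$$f(y)=\ln E(e^{y_1},\dots,e^{y_n}),\qquad f(0)=0 .$$
This function is non-decreasing and satisfies $f(y+t\mathbf 1)=f(y)+t$, so it is 1-Lipschitz in the sup-norm. Its gradient is the vector of expenditure shares. The set $\mathcal L$ of all such functions is convex, and it is compact and metrizable under locally uniform convergence.

A *population* is a Borel probability measure $\mu$ on $\mathcal L$, the distribution of income over preferences. Expectations $\mathbb E$ are always income-weighted. By Theorems 1 and 2 of SU, market demand is the demand of the aggregate consumer
$$\bar f=\int f\,d\mu .$$
Two populations with equal total income have the same market demand if and only if they have the same aggregate.

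**Mergers.** A population $\nu$ is a *merger* of $\mu$ if there are random elements $f\sim\mu$ and $g\sim\nu$ with $\mathbb E[f\mid g]=g$. In words, consumers are split into groups and each group is replaced by its aggregate. Merging does not change market demand. For distributions on the real line, a merger is a *mean-preserving contraction*.

We use two standard criteria (Strassen, 1965; Phelps, 2001, Section 15). On a compact metrizable convex set, $\nu$ is a merger of $\mu$ if and only if $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all continuous convex $\varphi$. On the line, $F$ is a mean-preserving contraction of $F'$ if and only if they have the same finite mean and $\int\min\{x,t\}\,dF\ge\int\min\{x,t\}\,dF'$ for all $t$.

**Substitutes.** A preference exhibits substitutability if the share of each good is non-decreasing in the other prices, that is, if $f$ is supermodular. Let $\mathcal S\subset\mathcal L$ be this closed convex domain.

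Every $f\in\mathcal S$ is concave. Indeed, after mollification the rows of its Hessian sum to zero, so the Hessian form equals $-\sum_{i<j}\partial_{ij}f\,(h_i-h_j)^2\le 0$.

Conversely, every non-decreasing supermodular $f$ with $f(0)=0$ and $f(y+t\mathbf 1)=f(y)+t$ belongs to $\mathcal S$. It is concave by the same argument, hence a minimum of affine functions whose slopes are share vectors. Thus $E$ is a minimum of Cobb–Douglas functions and is concave.

**Linear preferences.** A linear preference has $f(y)=\min_i(y_i-z_i)+\mathrm{const}$, where some $z_i$ may be $-\infty$. We say that $\bar f$ has a *discrete-choice foundation* if it is the aggregate of a population of linear consumers. SU call this class the completion of the linear domain and relate it to additive random utility models. It contains Cobb–Douglas preferences, CES preferences with $\sigma>1$, all their mixtures, and all preferences over two substitutes (SU, Section 4.1).

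## 3 The distribution of welfare changes

Let prices change from $p^0$ to $p^1$, and put $\delta=y^1-y^0$. The logarithmic change in a consumer's cost of living is
$$X=f(y^1)-f(y^0).$$
She is compensated if her income $b$ is multiplied by $R=e^X$. Her compensation is $b(R-1)$, and her equivalent variation is $b(1/R-1)$. Let $\bar X$ and $\bar R$ be the corresponding quantities for the aggregate consumer.

Define
$$y(t)=y^1\wedge(y^0+t\mathbf 1),\qquad G(t)=\bar f(y(t))-\bar f(y^0),\qquad t\in\mathbb R. \tag{1}$$
The path starts at the old relative prices. All prices grow at the same rate, and each stops when it reaches its new level. Thus $G(t)=t$ for $t\le\min_i\delta_i$, and $G(t)=\bar X$ for $t\ge\max_i\delta_i$.

The function $G$ is Lipschitz, and for almost every $t$,
$$G'(t)=\text{the market share at } y(t)\text{ of the goods with }\delta_i>t. \tag{2}$$
This holds for any selection from demand. A bundle $x$ demanded at $p$ with a unit budget satisfies $\bar E(q)\le\bar E(p)\langle q,x\rangle$, with equality at $q=p$, and differentiating along the path gives (2).

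If $\bar f$ is concave, in particular if $\bar f\in\mathcal S$, then $G$ is concave. In that case there is a unique distribution $F^*$ with
$$\int\min\{x,t\}\,dF^*(x)=G(t)\quad\text{for all }t.$$
Its mean is $\bar X$, and its tail $1-F^*(t)$ is the market share in (2).

**Theorem 1.** *Fix an aggregate preference $\bar f\in\mathcal L$ and a price change.*

*(a) In every population with aggregate $\bar f$, we have $\mathbb EX=\bar X$ and $\mathbb E\min\{X,t\}\ge G(t)$ for all $t$.*

*(b) Suppose $\bar f$ has a discrete-choice foundation. Then $F$ is the distribution of $X$ in some population with aggregate $\bar f$ if and only if $F$ is a mean-preserving contraction of $F^*$. If $F$ is supported on $m$ points, $m$ consumers suffice.*

*(c) Suppose $\bar f\in\mathcal S$ is twice continuously differentiable. Then the equivalence in (b) holds for populations that are required to reproduce market demand only along the path (1).*

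*Proof.* (a) Since $y(t)\le y^1$ and $y(t)\le y^0+t\mathbf 1$, every $f\in\mathcal L$ satisfies
$$f(y(t))-f(y^0)\le\min\{X,t\}. \tag{3}$$
Both $X$ and the left-hand side of (3) are linear in $f$. Averaging proves (a).

(b) Necessity follows from (a). A linear preference satisfies $f(y\wedge y')=\min\{f(y),f(y')\}$, so (3) is an equality for it. Hence, if $\mu^*$ is a linear population with aggregate $\bar f$, the distribution of $X$ under $\mu^*$ is $F^*$.

Let $F$ be a mean-preserving contraction of $F^*$. Draw $f\sim\mu^*$ and, conditionally on $X(f)$, draw $Z$ so that $Z\sim F$ and $\mathbb E[X(f)\mid Z]=Z$. Put $g=\mathbb E[f\mid Z]\in\mathcal L$. Then $\mathbb Eg=\bar f$ and $X(g)=Z$. The distribution of $g$ is the required population, and it has one consumer for each value of $Z$.

(c) By (2), a population that reproduces demand along the path has the same $G$. So necessity follows from (a). For sufficiency, by (b) it is enough to reproduce demand along the path with linear consumers.

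Let $s_i(t)=\partial_i\bar f(y(t))$ and $q_{ij}(t)=\partial_{ij}\bar f(y(t))$, so that $q_{ij}\ge0$ for $i\neq j$. As the rows of the Hessian sum to zero,
$$s_i'(t)=-\sum_{j:\,\delta_j<t}q_{ij}(t)\ \ \text{ for }t<\delta_i,\qquad s_i'(t)=\sum_{j:\,\delta_j>t}q_{ij}(t)\ \ \text{ for }t>\delta_i, \tag{4}$$
except at finitely many points.

Take a mass $s_i(\delta_i)$ of consumers who value only good $i$. For each pair $i,j$ and each $t\in(\delta_j,\delta_i)$, take a mass $q_{ij}(t)\,dt$ of linear consumers who value only $i$ and $j$ and are indifferent between them at $y(t)$. Along the path, these consumers buy $i$ before time $t$ and $j$ afterwards.

Total spending on good $i$ equals $s_i(\delta_i)$ at time $\delta_i$ and obeys (4). It therefore equals $s_i(t)$ for all $t$. Summing over $i$ shows that the total mass is one. ∎

The consumers constructed in (b) have discrete-choice foundations themselves. For such market demands, assuming that individuals regard goods as substitutes therefore adds no information about the distribution of $X$.

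**Corollary 1.** *Suppose $\bar f$ has a discrete-choice foundation. For convex $\varphi\colon\mathbb R\to\mathbb R$, the range of $\mathbb E\varphi(X)$ over all populations with aggregate $\bar f$ is*
$$\Big[\varphi(\bar X),\ \int\varphi\,dF^*\Big].$$
*For $c\in\mathbb R$, the largest possible income share of consumers with $X\ge c$ is*
$$\beta=\inf_{t<c}\frac{\bar X-G(t)}{c-t}.$$

*Proof.* The endpoints are attained by the aggregate consumer and by the linear population. Mixtures of these two populations give the values in between.

Since $\mathbb E(X-t)_+\le\bar X-G(t)$, Markov's inequality bounds the share by $\beta\le1$. If $\beta>0$, the mean of the top $\beta$-fraction of $F^*$ is $\inf_t\{t+(\bar X-G(t))/\beta\}$, which is at least $c$. Merging this fraction into one consumer attains the bound. ∎

The choices $\varphi(x)=e^{\pm x}$ give the exact ranges of compensating and equivalent variation sought in Section 3.2 of SU.

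**Example 1.** Let market demand be CES with elasticity $\sigma=1+\theta>1$ and initial shares $s_1,\dots,s_n$. Then
$$1-F^*(t)=\frac{\sum_{i:\,\delta_i>t}s_i\,e^{-\theta t}}{\sum_i s_i\,e^{-\theta\min\{\delta_i,t\}}}.$$

### 3.1 Beyond homothetic preferences

Call a consumer *normal* if she has a continuous, locally non-satiated utility on $\mathbb R^n_+$ and her choice $x(p,b)$ from her demand is homogeneous of degree zero and non-decreasing in income $b$. Homothetic consumers are a special case.

A *normal population* is a measurable family of normal consumers with fixed positive incomes and finite total income. Let $C(p)$ be the cost at prices $p$ of a consumer's initial utility. Then $C(p^0)=b$, and we put $R=C(p^1)/b$.

For $r>0$, let $A_r=\{i:p_i^1>rp_i^0\}$. Let $S(r)$ be the market share of the goods in $A_r$ at prices $p^0\wedge(p^1/r)$.

**Theorem 2.** *Every normal population satisfies*
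$$\mathbb E(R-r)_+\le\int_r^\infty S(\rho)\,d\rho\qquad\text{for all }r>0. \tag{5}$$
*Suppose in addition that, at every price vector, its market demand belongs to the demand of a homothetic consumer with concave $\bar f$. Then*
$$\mathbb E\varphi(R)\le\int\varphi(e^x)\,dF^*(x)$$
*for every non-decreasing convex $\varphi\colon\mathbb R\to\mathbb R$. This bound is attained if $\bar f$ has a discrete-choice foundation.*

*Proof.* Fix a consumer. Put $q(r)=p^1\wedge rp^0$ and $\psi(r)=C(q(r))$. The function $\psi$ is concave and non-decreasing. It satisfies $0<\psi(r)\le rb$ and equals $bR$ for large $r$.

The bundle $h=x(q(r),\psi(r))$ gives at least the initial utility and costs $\psi(r)$ at $q(r)$. Hence, for $r'>r$,
$$\psi(r')\le\langle q(r'),h\rangle\le\psi(r)+(r'-r)\sum_{i\in A_r}p_i^0h_i .$$
Normality and homogeneity give
$$h\le x(q(r),rb)=x\big(p^0\wedge(p^1/r),\,b\big).$$
So the right derivative $\psi'(r)$ is at most the consumer's spending on $A_r$ at prices $p^0\wedge(p^1/r)$. Finally,
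$$b(R-r)_+\le bR-\psi(r)=\int_r^\infty\psi'(\rho)\,d\rho .$$
Summing over consumers and dividing by total income proves (5).

Under the additional assumption, (2) gives $S(r)=1-F^*(\ln r)$ almost everywhere. The right-hand side of (5) is then $\int(e^x-r)_+\,dF^*$. Both $R$ and $e^x$ lie between the smallest and largest price ratios. On this interval, $\varphi$ is a constant plus a non-negative mixture of the functions $(\,\cdot-r)_+$, which proves the second claim. The linear population attains the bound. ∎

### 3.2 Application: the representative consumer and the gains from trade

Let $\sigma=1+\theta>1$. We say that a homothetic market demand has *elasticity of substitution at least $\sigma$* if
$$\Phi(w)=\bar E\big(w_1^{-1/\theta},\dots,w_n^{-1/\theta}\big)^{-\theta}$$
is convex. The function $\Phi$ is non-decreasing and homogeneous of degree one. It is linear for CES demand with elasticity $\sigma$.

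For smooth $\bar E$, it suffices that all Allen–Uzawa elasticities be at least $\sigma$, that is, $\bar E\bar E_{ij}\ge\sigma\bar E_i\bar E_j$ for $i\ne j$. This condition says that $\Phi_{ij}\le0$, and by homogeneity the Hessian form of $\Phi$ is $-\sum_{i<j}w_iw_j\Phi_{ij}(h_i/w_i-h_j/w_j)^2$.

**Theorem 3.** *Suppose market demand is that of a homothetic consumer and has elasticity of substitution at least $\sigma=1+\theta>1$.*

*(a) For every homothetic population with this demand and every price change, $X-\bar X$ is a mean-preserving contraction of the centered logistic distribution with scale $1/\theta$.*

*(b) If $\sigma>2$, every normal population with this demand satisfies*
$$\mathbb ER\le\frac{\pi/\theta}{\sin(\pi/\theta)}\,\bar R\qquad\text{for every price change,} \tag{6}$$
$$\mathbb ER-1\le\frac{\sigma-1}{\sigma-2}\,(\bar R-1)\qquad\text{if no price falls.} \tag{7}$$

*(c) Both constants are best possible, already for two-good CES market demand and homothetic consumers. For such demand with $1<\sigma\le2$, neither inequality holds with any finite constant.*

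*Proof.* The function $\Phi$ is a maximum of linear functions with non-negative coefficients. Hence $\bar f(y)=-\frac1\theta\ln\Phi(e^{-\theta y})$ is concave, and $F^*$ is defined. With $w^k=e^{-\theta y^k}$ and $\lambda=e^{-\theta\bar X}$, we have
$$e^{-\theta G(t)}=\frac{\Phi(w^1\vee e^{-\theta t}w^0)}{\Phi(w^0)},\qquad \lambda=\frac{\Phi(w^1)}{\Phi(w^0)}.$$

Monotonicity and subadditivity of $\Phi$ give $e^{-\theta G(t)}\le\lambda+e^{-\theta t}$. Let $L$ be logistic, with $\Pr(L>t)=1/(1+e^{\theta t})$. Then
$$G(t)\ge-\tfrac1\theta\ln(\lambda+e^{-\theta t})=\mathbb E\min\{\bar X+L,t\}.$$
So $F^*$ is a mean-preserving contraction of $\bar X+L$, and Theorem 1(a) gives (a). For $\theta>1$ we have $\mathbb Ee^L=(\pi/\theta)/\sin(\pi/\theta)$, so Theorem 2 gives (6).

Now suppose that no price falls, so $w^1\le w^0$ and $\lambda\le1$. For $\tau\in(0,1]$ we have $w^1\vee\tau w^0\le(1-\tau)w^1+\tau w^0$. Convexity of $\Phi$ yields
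$$G(t)\ge-\tfrac1\theta\ln\big(\lambda+(1-\lambda)e^{-\theta t}\big),\qquad t\ge0.$$
The right-hand side is $\int\min\{x,t\}\,dH$ for a distribution $H$ on $[0,\infty)$ with mean $\bar X$. Thus $F^*$ is a mean-preserving contraction of $H$, and by Theorem 2,
$$\mathbb ER-1\le\int(e^x-1)\,dH=I(\lambda),\qquad I(\lambda)=\int_1^\infty\frac{(1-\lambda)\,dr}{\lambda r^{\theta}+1-\lambda}. \tag{8}$$

The case $\lambda=1$ is immediate. Otherwise put $a=1/\theta<1$ and $m=1-\lambda$, and take the integrand $s$ as the new variable:
$$I(\lambda)=a\Big(\frac m\lambda\Big)^a\int_0^m s^{-a}(1-s)^{a-1}\,ds.$$
One factor in the integrand decreases and the other increases. Chebyshev's integral inequality gives
$$I(\lambda)\le a\Big(\frac m\lambda\Big)^a\cdot\frac1m\cdot\frac{m^{1-a}}{1-a}\cdot\frac{1-\lambda^a}{a}=\frac{\lambda^{-a}-1}{1-a}.$$
This is (7).

For (c), take two-good CES demand and its linear population. First let $\delta=(T,-T)$, with initial shares in the ratio $s_1/s_2=e^{\theta T}$. Then $\bar X=0$, and by Example 1, $F^*$ is the distribution of $L$ censored to $[-T,T]$. As $T\to\infty$, the ratio $\mathbb ER/\bar R$ tends to $\mathbb Ee^L$, which is infinite for $\theta\le1$.

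Next let $\delta=(T,0)$, with initial shares $(1-\lambda,\lambda)$. As $T\to\infty$, we have $\mathbb ER-1\to I(\lambda)$ and $\bar R\to\lambda^{-1/\theta}$. For $\theta\le1$, $I(\lambda)$ is infinite. For $\theta>1$, the ratio $I(\lambda)/(\lambda^{-1/\theta}-1)$ tends to $\theta/(\theta-1)$ as $\lambda\to1$. ∎

**Example 2 (gains from trade).** Consider a one-sector, one-factor Armington economy with CES market demand, domestic share $\lambda\in(0,1)$, and trade elasticity $\theta$. With the factor as numeraire, incomes and domestic prices are fixed, and autarky is the limit of infinite import prices. The total equivalent variation of opening to trade, as a fraction of income, is the limit of $\mathbb ER-1$.

Over homothetic populations, its smallest value is $\lambda^{-1/\theta}-1$, as in the formula of Arkolakis, Costinot, and Rodríguez-Clare (2012). Its largest value, even over all normal populations, is $I(\lambda)$ from (8). For $\lambda=0.93$ and $\theta=5$, these values are $1.46\%$ and $1.82\%$.

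In this model, then, the explanation suggested by SU has little force at conventional elasticities. For $\theta\le1$, in contrast, the same market data are compatible with arbitrarily large gains.

## 4 The domain of substitutes

Theorem 1 shows that the linear population, when it exists, is the most dispersed one for every comparison of two price vectors. One might expect every other population of substitutes with the same demand to be a merger of it. This fails for three goods.

**Example 3.** By ordering the coordinates, one checks that
$$\frac13\sum_{i<j}\min\{y_i,y_j\}=\frac13\min\{y_1,y_2,y_3\}+\frac23\min_{i<j}\frac{y_i+y_j}{2}.$$
On the left are three linear consumers, each of whom ignores one good. On the right, one consumer buys the cheapest good and another divides her budget equally between the two cheapest. All five preferences are in $\mathcal S$.

Linear preferences are indecomposable, that is, extreme. Decomposing the last consumer into extreme points of $\mathcal S$ therefore gives a second Choquet decomposition of the same preference. So $\mathcal S$ is not a simplex.

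This answers the simplex question in Section 5.2 of SU. The next theorem shows how far the failure goes.

**Theorem 4.** *Let $n\ge3$. Every non-empty compact metrizable convex subset $K$ of a Hausdorff locally convex space is affinely homeomorphic to a closed face $\mathcal F$ of $\mathcal S$. Every population on $\mathcal S$ whose aggregate lies in $\mathcal F$ is supported on $\mathcal F$.*

Thus the problem of splitting a point of any such $K$ is the problem of finding the consumers behind some market demand for three substitutes. The proof, in Appendix A, encodes the linear constraints defining $K$ in the kinks of an expenditure function.

Although every kind of ambiguity occurs, ambiguity is exceptional. Market demand can never rule out mergers, so the following is the strongest form of identification available.

**Definition.** A population $\mu$ on $\mathcal S$ is *identified* if every population on $\mathcal S$ with the same aggregate is a merger of $\mu$.

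An identified $\mu$ is the only population of indecomposable consumers with its market demand. Indeed, some such population $\nu$ exists by Choquet's theorem. Any such $\nu$ is a merger of $\mu$, and $\mathbb E[f\mid g]=g$ with $g$ extreme forces $f=g$. Hence $\nu=\mu$.

**Theorem 5.** *Let $n\ge3$.*

*(a) Identified populations form a dense $G_\delta$ subset of all populations on $\mathcal S$, in the weak topology.*

*(b) For any $m\ge1$ and any positive income shares $\beta_1,\dots,\beta_m$, the profiles $(f_1,\dots,f_m)$ that form an identified population are a dense $G_\delta$ subset of $\mathcal S^m$. In particular, the preferences indecomposable in $\mathcal S$ are dense in $\mathcal S$.*

The proof is in Appendix B. It constructs a dense family of indecomposable consumers who divide their budgets into finitely many equal coins. Linear preferences are the case of one coin. Genericity here is topological and says nothing about a given parametric family.

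**Corollary 2.** *For $n\ge3$, if the aggregates of preferences from a domain $\mathcal D\subset\mathcal S$ are dense in $\mathcal S$, then $\mathcal D$ itself is dense in $\mathcal S$.*

*Proof.* By Milman's theorem (Phelps, 2001, Proposition 1.5), the closure of $\mathcal D$ contains all extreme points of $\mathcal S$. These are dense by Theorem 5. ∎

With two goods, the one-parameter family of linear preferences generates all substitutes. With three, no closed proper subdomain does.

## References

Arkolakis, C., A. Costinot, and A. Rodríguez-Clare (2012). New trade models, same old gains? *American Economic Review* 102.

Baldwin, E., P. Goldberg, P. Klemperer, and E. Lock (2024). Solving strong-substitutes product-mix auctions. *Mathematics of Operations Research*; arXiv:1909.07313.

Bhattacharya, D. (2015). Nonparametric welfare analysis for discrete choice. *Econometrica* 83.

Bhattacharya, D. (2018). Empirical welfare analysis for discrete choice: some general results. *Quantitative Economics* 9.

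Bhattacharya, D., and R. J. Martin (2026). Unobserved consideration and consumer welfare. arXiv:2611.07774.

Dagsvik, J., and A. Karlström (2005). Compensating variation and Hicksian choice probabilities in random utility models that are nonlinear in income. *Review of Economic Studies* 72.

De Loera, J., and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17.

Hausman, J., and W. Newey (2016). Individual heterogeneity and average welfare. *Econometrica* 84.

Kleiner, A., B. Moldovanu, and P. Strack (2021). Extreme points and majorization: economic applications. *Econometrica* 89.

Knutson, A., and T. Tao (1999). The honeycomb model of $GL_n(\mathbb C)$ tensor products I. *Journal of the AMS* 12.

Lahr, P., and A. Niemeyer (2024). Extreme points in multi-dimensional screening. Working paper.

Lindenstrauss, J., G. Olsen, and Y. Sternfeld (1978). The Poulsen simplex. *Annales de l'Institut Fourier* 28.

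Maes, S., and R. Malhotra (2023). Robust Hicksian welfare analysis under individual heterogeneity. arXiv:2303.01231.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Nguyen, H. Q. (1978). Semimodular functions and combinatorial geometries. *Transactions of the AMS* 238.

Phelps, R. (2001). *Lectures on Choquet's Theorem*, 2nd ed. Springer.

Sandomirskiy, F., and P. Ushchev (2024). The geometry of consumer preference aggregation. arXiv:2405.06108.

Shephard, G. C. (1963). Decomposable convex polyhedra. *Mathematika* 10.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Willig, R. (1976). Consumer's surplus without apology. *American Economic Review* 66.

## Appendix A. Proof of Theorem 4

Both appendices use the following observation.

**Lemma 1.** *If the aggregate of a population on $\mathcal S$ is affine on an open convex set, then so is almost every member.*

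*Proof.* For rational $y,y'$ in the set, $g(\frac{y+y'}2)-\frac12(g(y)+g(y'))$ is non-negative and has mean zero. So it vanishes almost surely, and continuity gives the claim. ∎

Preferences that ignore goods $4,\dots,n$ form a closed face of $\mathcal S$, and an aggregate ignores a good only if almost all members do. We may therefore assume $n=3$.

### A.1 A system of additions

**Lemma 2.** *There is a countable system of equations of the form $u=u'+u''$ with the following properties.*

1. *Each unknown $u$ corresponds to a continuous affine function $u(\xi)\ge0$ on $K$. These functions separate points, and one of them is the constant 1.*
2. *The non-negative solutions are exactly the families $(t\,u(\xi))_u$ with $t\ge0$ and $\xi\in K$.*
3. *The unknowns are partitioned into blocks of size one or two. The sum over a block $B$ is a constant $\omega_B>0$ on $K$. If $d_B$ counts the occurrences of its unknowns in the equations, then $\sum_B d_B\omega_B<\infty$.*

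*Proof.* Embed $K$ affinely in $[0,1]^{\mathbb N}$ with coordinates $\xi_1,\xi_2,\dots$, and put $\xi_0=1$. By separation and rational approximation, the cone over $K$ consists of the non-negative sequences that satisfy a countable list of homogeneous inequalities. Each has finitely many terms and integer coefficients, and the list includes $\xi_j\le\xi_0$ for all $j$.

Introduce unknowns $u_{j,l}$ for $l\ge j\ge0$, with the equations $u_{j,l}=u_{j,l+1}+u_{j,l+1}$. They represent $2^{-l}\xi_j$.

Write the $r$th inequality as a comparison of two sums of unknowns $u_{j,l_r}$ at a common level $l_r$, with repetitions allowed. After adding a slack unknown and unknowns for partial sums, it becomes a finite set of equations of the required form. Their number does not depend on $l_r$, and the unknowns in them are $O(2^{-l_r})$ on $K$. Choose $l_r$ growing so fast that each unknown $u$ has a finite number $d(u)$ of occurrences, $\max_Ku\le1$, and $\sum_ud(u)\max_Ku<\infty$.

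The constants $u_{0,l}$ are the blocks of size one. For every other unknown $u$, choose $l(u)$ with $2^{-l(u)}\ge\max_Ku$, in such a way that $\sum_ud(u)2^{-l(u)}<\infty$. Add an unknown $u^*$ and the equation $u_{0,l(u)}=u+u^*$, and make $\{u,u^*\}$ a block. These last equations add $3\sum_u2^{-l(u)}<\infty$ to $\sum_Bd_B\omega_B$. ∎

### A.2 A network

A *network* consists of nodes and edges. Each node has three ports, numbered $1,2,3$, and one or two edges are attached to each port. An edge either joins two distinct nodes or is *loose*, meaning attached at one end only.

A *flow* assigns a number $c_\alpha\ge0$ to each edge $\alpha$ so that, at every node $v$, the totals at the three ports are equal. Their common value is denoted $c_v$.

Represent an unknown with $d$ occurrences by a path of $d$ nodes joined through ports 1 and 2. The third ports of these nodes serve its $d$ occurrences. Represent an equation $u=u'+u''$ by a node whose first port is joined to a node of $u$ and whose second port is joined to nodes of $u'$ and $u''$. Attach a loose edge to every unused port. Flows are now the non-negative solutions of the system, and each node and edge carries the value of one unknown.

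Inserting a *relay* means subdividing a non-loose edge by a new node and attaching a loose edge to its remaining port. This does not change the set of flows, whichever ports of the relay are used. Insert two relays in each original non-loose edge.

The number of nodes and edges carrying unknowns from a block $B$ is $O(d_B)$. Hence
$$M(c)=\sum_\alpha c_\alpha-\sum_vc_v=\sum_um_u\,u$$
with integers $m_u=O(d_B)$ for $u\in B$. One more relay on an edge carrying $u$ raises $m_u$ by one. By inserting further relays between existing pairs, we make $m_u=m_{u^*}$ in every block of size two.

Let $c(\xi)$ be the flow corresponding to $\xi\in K$. By Lemma 2,
$$M(c(\xi))\text{ is a constant }M,\qquad\sum_\alpha\max_Kc_\alpha+\sum_v\max_Kc_v<\infty. \tag{9}$$

### A.3 Drawing the network

We work in the plane $\mathbb R^3/\mathbb R\mathbf 1$ of relative log prices. We assign a point to each node $v$, denoted by the same letter, and a point $z_\alpha$ to each edge, so that
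$$v\in z_\alpha+\mathbb R_{++}\mathbf e_i\quad\text{whenever }\alpha\text{ is attached to port }i\text{ of }v. \tag{10}$$
For an edge from port $i$ of $v$ to port $j\neq i$ of $w$, such a point exists if and only if $w-v$ has its strictly smallest coordinate at $i$ and its strictly largest at $j$. This is an open condition.

Place the $N$th original node at $N\cdot(0,10,20)$. Consider an original edge from port $i$ of $v$ to port $j$ of a later node $w$.

- Place its first relay at $v+\mathbf e_{i'}-\mathbf e_i$, where $i'\notin\{1,i\}$. Join $v$ to port $i'$ of this relay.
- Place its last relay at $w+\mathbf e_{j'}-\mathbf e_j$, where $j'\notin\{3,j\}$. Join $w$ to port $j'$ of this relay.
- Place the other relays in order on the segment between these two. Join port 1 of each relay except the last to port 3 of the next.

Every non-loose edge now satisfies the condition above. For a loose edge at port $i$ of $v$, put $z_\alpha=v-\tau_\alpha\mathbf e_i$ with $0<\tau_\alpha<1$. Finally, perturb the nodes and the $\tau_\alpha$ slightly so that all the numbers $v_2-v_1$, $v_3-v_2$, and $\tau_\alpha$ are linearly independent over $\mathbb Q$.

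Call the points $v$ and $z_\alpha$ *marked*, and draw the three lines with directions $\mathbf e_1,\mathbf e_2,\mathbf e_3$ through each. The lines through nodes are *node lines*. Besides these, each non-loose edge contributes one *free line*, and each loose edge contributes two.

**Lemma 3.** *Every bounded set meets finitely many of these lines. The node lines and free lines are all distinct. Three lines with different directions meet only at marked points.*

*Proof.* For an edge from a relay $v$ to the next relay $w$, the point $z=z_\alpha$ has $z_3-z_2=v_3-v_2$ and $z_2-z_1=w_2-w_1$. Every other $z_\alpha$ is within a bounded distance of a node. It follows that both $y_2-y_1$ and $y_3-y_2$ tend to $+\infty$ along the marked points. This proves the first claim.

Put $h_1=y_2-y_3$, $h_2=y_3-y_1$, and $h_3=y_1-y_2$. A line with direction $\mathbf e_i$ is a level set of $h_i$. Three lines with different directions meet if and only if their levels sum to zero. The levels are:

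- $h_i(v)$ for a node line;
- $-h_i(v)-h_j(w)$ for the free line of an edge joining port $i$ of $v$ to port $j$ of $w$;
- $h_k(v)\pm\tau_\alpha$ for the free lines of a loose edge at $v$.

All integer relations among the $h_i(v)$ and $\tau_\alpha$ are generated by the node relations $h_1(v)+h_2(v)+h_3(v)=0$. No two edges join the same pair of nodes, so different parallel lines have different levels.

Suppose three levels sum to zero. If some $\tau_\alpha$ appears, both free lines of $\alpha$ appear, and the common point is $z_\alpha$. Otherwise, let $q$ be the number of free lines among the three. The coefficients in the sum then total $3-3q$. A node relation can enter with a negative coefficient only if three of the edges involved are attached to that node.

- If $q=0$, the three lines belong to one node.
- If $q=1$, no node relation enters. The terms cancel, and the point is $z_\alpha$.
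- If $q=2$, a negative coefficient is needed, but only two edges are involved.
- If $q=3$, three edges would have to join the same two nodes.

The last two cases are impossible. ∎

### A.4 The face

Consider a continuous function $g$ that is affine on the cells of our line arrangement and satisfies $g(y+t\mathbf 1)=g(y)+\mathrm{const}\cdot t$. Across a piece of a line with direction $\mathbf e_i$, its gradient jumps by a multiple of the jump of $\nabla\min\{y_j,y_k\}$, where $\{i,j,k\}=\{1,2,3\}$. Call this multiple the *weight* of the piece. Non-negativity of all weights is equivalent both to concavity and to supermodularity of $g$.

Let $\ell_z(y)=\min_i(y_i-z_i)-\min_i(-z_i)$. This linear preference has weight one on the three rays $z+\mathbb R_+\mathbf e_i$ and no other kinks. For a flow $c$, define
$$f_c=\sum_\alpha c_\alpha\ell_{z_\alpha}-\sum_vc_v\ell_v .$$
By (9), the series converges locally uniformly, and uniformly in $\xi$ when $c=c(\xi)$.

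Let $\Gamma$ be the union of the segments $[z_\alpha,v]$ from (10) and the rays $z_\alpha+\mathbb R_+\mathbf e_k$ on free lines. It is closed by Lemma 3. On a node line, the negative term $-c_v\ell_v$ exactly cancels the kinks of the positive terms beyond $v$. So all weights of $f_c$ are non-negative and vanish outside $\Gamma$.

Thus $f_c$ is concave and supermodular. By dominated convergence, its slope in each $y_i$ tends to zero as $y_i\to\infty$, so it is non-decreasing. For $c=c(\xi)$, we have $f_c(y+t\mathbf 1)=f_c(y)+Mt$. Here $M>0$: otherwise $f_c$ would be constant, whereas the flow is non-zero and creates a kink.

Consequently, $f_{c(\xi)}/M$ belongs to
$$\mathcal F=\Big\{g\in\mathcal S:\ g\text{ is locally affine outside }\Gamma,\ \ \lim_{t\to\infty}g(t\mathbf e_i)/t=0\text{ for }i=1,2,3\Big\}.$$
The limits in this definition exist and are non-negative for all $g\in\mathcal S$. Together with Lemma 1, this shows that a population on $\mathcal S$ with aggregate in $\mathcal F$ is supported on $\mathcal F$. In particular, the convex set $\mathcal F$ is a face.

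Now take any $g\in\mathcal F$. At a point of the plane, let $w_i^\pm$ be the weights of $g$ in the directions $\pm\mathbf e_i$, taken to be zero where there is no line. Let $J_1,J_2,J_3$ be the jumps of $\nabla\ell_0$ across its three rays, going counterclockwise. The jumps of $\nabla g$ around the point sum to zero, so
$$\sum_i(w_i^+-w_i^-)J_i=0.$$
Up to scaling, the only linear relation among the $J_i$ is $J_1+J_2+J_3=0$. Hence $w_i^+-w_i^-$ does not depend on $i$. Call it the *charge* of the point. By Lemma 3, only marked points can have non-zero charge.

Let $c_\alpha$ be the charge of $z_\alpha$, and let $-c_v$ be the charge of $v$. Along a line traversed in direction $\mathbf e_i$, the weight starts at zero and changes by the charge at each marked point. On a free line it becomes $c_\alpha$, so $c_\alpha\ge0$. On a node line it returns to zero after $v$, so $c_v$ is the total of the $c_\alpha$ at the corresponding port.

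Thus $c$ is a flow, and $c=t\,c(\xi)$ for some $t\ge0$ and $\xi\in K$. The function $g-f_c$ has no kinks and is therefore linear. The limit conditions force it to vanish. Evaluating at $\mathbf 1$ gives $tM=1$.

We have shown that $\xi\mapsto f_{c(\xi)}/M$ is a continuous affine map of $K$ onto $\mathcal F$. It is injective because the charges determine $\xi$. As $K$ is compact, the map is a homeomorphism and $\mathcal F$ is closed. ∎

## Appendix B. Proof of Theorem 5

### B.1 Coin preferences

A function $\kappa\colon\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ with non-empty domain is *M-convex* if it has the following exchange property. For all $x,x'$ in its domain and all $i$ with $x_i>x_i'$, there is $j$ with $x_j<x_j'$ such that
$$\kappa(x)+\kappa(x')\ge\kappa(x-\mathbf e_i+\mathbf e_j)+\kappa(x'+\mathbf e_i-\mathbf e_j). \tag{11}$$

Let $\Delta_N=\{x\in\mathbb Z^n_+:\sum_ix_i=N\}$. A *coin preference* is a function
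$$f(y)=\frac1N\min_{x\in\Delta_N}\Big\{\langle x,y\rangle+\kappa(x)+\eta\sum_ix_i^2\Big\}+\mathrm{const}, \tag{12}$$
where $\kappa$ is M-convex with domain $\Delta_N$ and $\eta>0$. Here $x_i$ is the number of coins spent on good $i$. Translates of coin preferences are coin preferences.

Let $P_y$ be the convex hull of the minimizers in (12). These polytopes are the cells of a subdivision of $\operatorname{conv}\Delta_N$. By the usual polyhedral duality, its edges correspond to the *walls* between the linearity regions of $f$. Its triangular cells correspond to faces of codimension two where exactly three walls meet.

**Lemma 4.** *For a coin preference, every edge of the subdivision has direction $\mathbf e_j-\mathbf e_i$ for some $i,j$, and $f\in\mathcal S$. If $n\ge3$, any two edges are linked by a chain of edges in which consecutive ones belong to a common triangular cell.*

*Proof.* The exchange in (11) changes $\sum_kx_k^2+\sum_kx_k'^2$ by
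$$-2(x_i-x_i'-1)-2(x_j'-x_j-1)\le0.$$
So it takes two minimizers to two minimizers, and two minimizers cannot differ by more than one in any coordinate. Each $P_y$ is thus a translate of a polytope with 0/1 vertices.

If $[x,x']$ is an edge, the exchanged points have the same midpoint and must lie on that edge. Hence $x'=x-\mathbf e_i+\mathbf e_j$. Crossing a wall by raising $y_i$ therefore moves spending from good $i$ to one other good, and $f\in\mathcal S$.

Let $x$ be a vertex of a cell $P$ of full dimension $n-1$, written in 0/1 coordinates. Its edges correspond to pairs $(i,j)$ with $x_i=1$ and $x_j=0$. They span a space of dimension $n-1$, so these pairs form a connected bipartite graph on the goods.

If two pairs share a good, they involve three goods in total. Fixing all other coordinates at their values in $x$ cuts out a face of $P$. This face has at most three vertices and contains both edges, so it is a triangle. Thus all edges at $x$ are linked, and hence all edges of $P$ are linked.

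Adjacent full-dimensional cells share a facet of dimension $n-2\ge1$, and therefore an edge. Since they subdivide a convex set, all edges of the subdivision are linked. ∎

**Lemma 5.** *Coin preferences are dense in $\mathcal S$.*

*Proof.* We use the discrete conjugacy theorem (Murota, 2003, Theorem 8.12) in the following form. Let $g\colon\mathbb Z^n\to\mathbb Z\cup\{-\infty\}$ be supermodular, not identically $-\infty$, and satisfy $g(z+\mathbf 1)=g(z)+N$. Then $\kappa(x)=\sup_z\{g(z)-\langle x,z\rangle\}$ is an integer-valued M-convex function, and
$$g(z)=\inf_{x\in\mathbb Z^n}\{\langle x,z\rangle+\kappa(x)\}. \tag{13}$$

Fix $f\in\mathcal S$, a step $\varepsilon>0$, and a positive integer $T$. The set $Q=\{z\in\mathbb Z^n:\max_iz_i-\min_iz_i\le T+1\}$ is a lattice that is finite modulo $\mathbf 1$.

Consider the supermodular functions $\gamma$ on $Q$ with $\gamma(z+\mathbf 1)=\gamma(z)+1$ and with $\gamma(z+\mathbf e_i)\ge\gamma(z)$ whenever both points are in $Q$. Modulo $\mathbf 1$, there are finitely many incomparable pairs in $Q$. So these functions form a finite-dimensional rational polyhedron, which contains $z\mapsto f(\varepsilon z)/\varepsilon$. Choose a rational point $g/N$ of the polyhedron within sup-distance one of this function, with $g$ integer-valued, and extend $g$ by $-\infty$.

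The conjugate $\kappa$ is finite exactly where $\sum_ix_i=N$. If $\max_iz_i-\min_iz_i\le T$, the infimum in (13) is attained, and every minimizer satisfies $x_i\ge g(z+\mathbf e_i)-g(z)\ge0$. Restricting $\kappa$ to $\Delta_N$ thus preserves (13) at these $z$. It also preserves (11).

At the points $y=\varepsilon z$ for such $z$, the function
$$\frac1N\min_{x\in\Delta_N}\{\langle x,y\rangle+\varepsilon\kappa(x)\}$$
is therefore within $\varepsilon$ of $f$. Both functions are 1-Lipschitz. Let $\varepsilon\to0$ and $\varepsilon T\to\infty$, and add the quadratic term of (12) with a sufficiently small $\eta$. ∎

### B.2 Identification

For a coin preference $f_k$, let $\mathcal H_k$ be the finite set of hyperplanes spanned by its walls. Say that $f_1,\dots,f_m$ are in *general position* if the sets $\mathcal H_k$ are disjoint, and three distinct hyperplanes share a flat of codimension two only when they all belong to one $\mathcal H_k$.

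General position can be reached by arbitrarily small translations $t^k\in\mathbb R^n$. The translated hyperplanes have equations $y_i-y_j=\mathrm{const}+t_i^k-t_j^k$. Three distinct ones can share a flat of codimension two only if their index pairs are $ij$, $jl$, and $li$. Each forbidden coincidence therefore imposes one of finitely many non-trivial affine equations on $(t^1,\dots,t^m)$.

**Lemma 6.** *For $n\ge3$, every finite population of coin preferences in general position is identified.*

*Proof.* Suppose $\sum_k\beta_kf_k=\int g\,d\nu$ for a population $\nu$ on $\mathcal S$. By Lemma 1, almost every $g$ is affine on each linearity region of the aggregate. Where $y_i$ is far below the other coordinates, every $f_k$ has gradient $\mathbf e_i$. Since $\mathbf e_i$ is an extreme share vector, almost every $g$ also has gradient $\mathbf e_i$ there. Fix a $g$ with both properties.

Let $W$ be a wall of $f_k$. At a point of $W$ lying on no other hyperplane, the jump of $\nabla g$ is a multiple $\lambda\ge0$ of the jump of $\nabla f_k$. This multiple is constant on each piece into which the other hyperplanes cut $W$.

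Consider a generic point of the boundary between two adjacent pieces. By general position, the kinks of $g$ near it lie in $W$ and in at most one other hyperplane. The jumps around the boundary sum to zero, and the normals of the two hyperplanes are independent. Hence $\lambda$ is the same on both pieces, and so on all of $W$.

Next consider a generic point where the three walls of $f_k$ dual to a triangle meet. No hyperplane of another consumer passes through it. Up to scaling, the only linear relation among the three jumps of $\nabla f_k$ is that they sum to zero. So the three walls have the same multiple. By Lemma 4, all walls of $f_k$ have a common multiple $\lambda_k(g)\ge0$.

It follows that $g-\sum_k\lambda_kf_k$ has no kinks and equals $\langle a,y\rangle$ for some $a$. Comparing gradients where $y_i$ is very low gives $a=(1-\sum_k\lambda_k)\mathbf e_i$ for every $i$. Thus $a=0$ and $\sum_k\lambda_k=1$. Averaging the jumps across a wall of $f_k$ gives $\int\lambda_k\,d\nu=\beta_k$.

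Now draw $g\sim\nu$, and then draw $f=f_k$ with probability $\lambda_k(g)$. Then $f=f_k$ with probability $\beta_k$, and $\mathbb E[f\mid g]=g$. So $\nu$ is a merger of the given population. ∎

*Proof of Theorem 5.* Lemmas 5 and 6 give density in (b). They also give density in (a), because finite populations are weakly dense.

For a continuous convex $\varphi$ on $\mathcal S$, define
$$D_\varphi(\mu)=\max\Big\{\int\varphi\,d\nu:\ \nu\text{ is a population on }\mathcal S\text{ with the same aggregate as }\mu\Big\}-\int\varphi\,d\mu .$$
This function is non-negative and, by compactness, upper semicontinuous. Its zero set is therefore a $G_\delta$.

By the criterion for mergers in Section 2, $\mu$ is identified if and only if $D_\varphi(\mu)=0$ for all $\varphi$ in a countable uniformly dense family of continuous convex functions. So identified populations form a $G_\delta$. So does their preimage under the continuous map from profiles to populations.

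Finally, a population with one consumer is identified exactly when her preference is an extreme point of $\mathcal S$. ∎
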